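# Mendelian randomization without parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most Mendelian randomization (MR) studies use unrelated individuals, but tests justified by the randomness of meiosis have needed genotyped relatives or a known pedigree. We show that neither is necessary if the founder origin of each haplotype can be read in a window around the instrument. In every pedigree, the association between outcome and founder origin that is due to population structure and linked pleiotropy is analytic in genomic position, whereas a causal effect creates a cusp. For $N$ individuals, a fixed contrast of $O(\log N)$ markers separates the two. It gives a test that is valid in finite samples under arbitrary population structure, and under arbitrary pleiotropy, assortative mating, selection and dynastic effects outside the window. Consider a window of half-width $w$ Morgans after $T$ generations of random mating. If selection is known not to favour recombinants, the effective sample size is of order $N\min(1,Tw/\log N)$. It is at most of order $Nw$ for the trio design, and $N\min(1,Tw)$ for an analyst who observes every ancestor. If $T$ is known, the causal effect remains identified without relatives even when the instrument itself had arbitrary effects on the ancestors. The sample size must then grow by a factor $w^{-\Theta(T)}$ as $w\to0$.

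## 1 Introduction

### 1.1 A brief history of approximate Mendelian randomization

Davey Smith and Ebrahim (2003) grounded MR in the random transmission of alleles within families and regarded its use in unrelated individuals as an approximation. The approximation became standard practice. It is vulnerable to population structure, assortative mating and dynastic effects (Brumpton et al., 2020; Veller and Coop, 2024).

A separate line of work takes the randomization literally. Following Spielman, McGinnis and Ewens (1993), Bates et al. (2020) resampled the meioses of parent-offspring trios to locate causal variants. Tudball, Davey Smith and Zhao (2022) built an almost exact test for MR on this principle; see also LaPierre et al. (2023). To block linked pleiotropic variants, Tudball et al. condition on inheritance outside a window around the instrument. Their test had far less power in an application than conventional MR. They asked how much of the conventional power comes from meioses in earlier generations, and warned that this randomness is uncontrolled and may be distorted by dynastic effects and natural selection.

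### 1.2 Towards design-based inference in unrelated individuals

The obstacle to using earlier meioses is that the design of the experiment, the pedigree, is unobserved (Astle and Balding, 2009). Existing methods substitute an estimate or a model: principal components (Price et al., 2006), an empirical kinship matrix (Thornton and McPeek, 2010), or a hidden Markov model for haplotypes (Sesia et al., 2021).

The closest design-based ideas come from linkage and admixture mapping. Montana and Pritchard (2004) compare local with genome-wide ancestry. This adjusts for the pedigree but not for linked variants. Zeng (1993) showed that two flanking markers absorb all linked effects in a simple cross. His argument needs the Markov property, which fails for ancestry after several generations (Liang and Nielsen, 2014; see also Dousson Lys et al., 2026). To our knowledge, no test in unrelated individuals has been shown to handle both an arbitrary pedigree and arbitrary linked effects.

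We use three classical ideas. Inheritance along a chromosome is a random walk on a hypercube (Donnelly, 1983). Linkage signals have a cusp at the causal locus (Feingold, Brown and Siegmund, 1993). Additional generations sharpen these signals (Darvasi and Soller, 1995).

### 1.3 Our contributions

Our main result is that the pedigree need not be observed or estimated. Theorem 1 gives a fixed linear contrast of markers whose conditional mean, given the whole pedigree and all inheritance outside the window, is exponentially small in the number of markers. Theorem 2 turns it into a test with finite-sample guarantees on size and power. The data requirement is that founder origin be observed at these markers.

Theorem 3 answers the question of Tudball et al. It gives the exact share of the randomized variation that each generation supplies. It also shows that our test is within a factor $\log N$ of any test that sees all ancestors, and that this factor cannot in general be improved by more than $\log\log N$.

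These results assume that the instrument locus had no effect on the ancestors. Theorem 4 drops that assumption. The causal effect is then still identified without relatives, but at a cost that is necessarily exponential in $T$ for narrow windows.

The table gives the orders of the effective sample sizes for small effects in the benchmark population of Section 4.

| Effects of the instrument on ancestors | Ancestors observed | Effective sample size |
|---|---|---|
| None | All | at most $N\min(1,Tw)$ |
| None | None | at least $N\min(1,Tw/\log N)$ |
| Arbitrary | All, or parents only | at most $Nw$ |
| Arbitrary | None | between $N(w/12)^{8T}$ and $N(36Tw)^T$ |

## 2 Background

### 2.1 Causal inference preliminaries

Individual $i=1,\dots,N$, where $N\ge3$, has exposure $D_i$, potential outcomes $Y_i(d)$ and observed outcome $Y_i=Y_i(D_i)$. We test the sharp null hypothesis
$$H_0:\quad Y_i(d)=Y_i(0)+\beta_0d\quad\text{for all }i\text{ and }d.$$
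Fix any function $\chi:\mathbb R\to[-1,1]$ and put $R_i=\chi(Y_i-\beta_0D_i)$. Under $H_0$, $R_i$ is a function of $Y_i(0)$. Confidence sets follow by inverting the test.

### 2.2 Genetic preliminaries

Position $t$ on a chromosome is measured in Morgans. The instrument is at $t=0$, and the *window* is $(-w,w)$ with $w\le1/2$. We ignore mutation and follow one haplotype per individual, say the maternal one.

Meioses are indexed by a countable set. The indicator $U_m(t)\in\{-1,1\}$ records which parental haplotype meiosis $m$ transmits at $t$. We use the model of Haldane (1919): the $U_m$ are independent stationary Markov processes that change sign at rate one. Over a distance $x$ the sign is retained with probability $e^{-x}\cosh x$ and reversed with probability $e^{-x}\sinh x$.

A *pedigree* specifies the two parental haplotypes of each meiosis, and which haplotypes are sampled. A *route* is a path from a sampled haplotype back to a founder haplotype. It consists of distinct meioses $m$, each with a sign $\sigma_m$ selecting a parental haplotype. We assume that routes contain at most $T$ meioses. Inbreeding, overlapping generations and shared ancestors are allowed. The *lineage* of $i$ at $t$ is the route on which $U_m(t)=\sigma_m$ for every $m$.

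The *label* of a founder haplotype is its allele, 0 or 1, at the instrument. Let
$$Z_i(t)=\text{the label of the founder reached by the lineage of }i\text{ at }t.$$
Thus $Z_i(0)$ is the usual instrument. We assume that $Z_i(t)$ is observed on $[-w,w]$. In a multi-parent population with sequenced founders it is read from the founder mosaic. In an admixed population it is local ancestry, if the source populations carry different alleles. Our validity results hold for any binary labelling of the founders.

## 3 Mendelian randomization without parents

### 3.1 A causal model for a population

Let $\xi$ be independent of the $U_m$ and collect the founder genomes, the meioses on other chromosomes and all environmental variation. Put
$$\mathcal F=\sigma\{\xi,\ U_m(t):\ |t|\ge w,\ \text{all }m\}.$$

**Assumption 1.** The pedigree, the labels and $Y_1(0),\dots,Y_N(0)$ are $\mathcal F$-measurable.

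Mating, migration, fertility, survival and recruitment may thus depend in any way on the environment and on anyone's genotypes outside the window. So may $Y_i(0)$. Nothing is assumed about the founders or the exposure. What is excluded is an effect of variants inside the window on the pedigree or on $Y_i(0)$, including one that acts through the exposure of a relative. Section 5 relaxes this.

We also need a parameter for the amount of recombination on a lineage. Let
$$n_i(t)=\sum_m\big[I\{U_m(t)\ne U_m(-w)\}+I\{U_m(t)\ne U_m(w)\}\big],$$
where the sum is over the lineage of $i$ at $t$.

**Assumption 2.** For a known $\Lambda\ge2Tw$, we have $\mathbb E z^{n_i(t)}\le e^{\Lambda(z-1)}$ for all $i$, $z\ge1$ and $|t|\le w/2$.

This always holds with $\Lambda=2T$, because $n_i(t)\le2T$. That value covers even selection in favour of recombinants.

Call the population *neutral* if the pedigree and labels are functions of $\xi$ alone. Every fixed pedigree is neutral, however structured. Assumption 2 then holds with $\Lambda=2Tw$. Indeed, given $\xi$ and all $U_m(t)$, the indicators in $n_i(t)$ are independent, with probabilities at most $w+t$ and $w-t$ respectively.

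### 3.2 Conditions for identification

A trio analysis centres the instrument at its propensity score. Here the propensity score $\mathbb E\{Z_i(0)\mid\mathcal F\}$ depends on unobserved ancestors, and we cancel it with a high-order difference.

For an integer $M\ge1$, define a marker spacing and a second-difference operator by
$$h=\frac{w}{24\sqrt{M\max(M,\Lambda)}},\qquad Lg(t)=\frac{2g(t)-g(t-h)-g(t+h)}4 .$$
Our instrument is
$$X_i=\{L\,Q(L)Z_i\}(0),\qquad Q(x)=\sum_{j=M+1}^{2M}\Big(\frac jM-1\Big)\binom{2M}{j}x^j(1-x)^{2M-j}. \tag{1}$$
It is a fixed linear combination of $Z_i(kh)$ for $|k|\le2M+1$. We call these $4M+3$ positions the *grid*. The construction is a variant of the flat filters used in signal processing (Herrmann, 1971).

**Theorem 1.** *Under Assumptions 1 and 2, $\ \mathbb E\big|\mathbb E(X_i\mid\mathcal F)\big|\le3^{-M}$ for every $i$.*

*Proof.* Given $\mathcal F$, the pedigree is fixed and the $U_m$ are independent Markov bridges on the window. Write $f_1=\cosh$ and $f_{-1}=\sinh$. Then
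$$b_m(\sigma,t):=\mathbb P\{U_m(t)=\sigma\mid\mathcal F\}=\frac{f_{\sigma U_m(-w)}(w+t)\,f_{\sigma U_m(w)}(w-t)}{f_{U_m(-w)U_m(w)}(2w)} .$$
The meioses on a route are distinct, so
$$g(t):=\mathbb E\{Z_i(t)\mid\mathcal F\}=\sum_\omega a(\omega)\prod_{m\in\omega}b_m(\sigma_m,t). \tag{2}$$
Here $\omega$ runs over the routes of $i$, and $a(\omega)$ is the label that $\omega$ reaches. The right side extends to an entire function of $t$.

For $x>0$ and real $y$,
$$|\cosh(x+\mathrm iy)|\le\cosh x,\qquad|\sinh(x+\mathrm iy)|^2=\sinh^2x+\sin^2y\le(1+y^2/x^2)\sinh^2x .$$
Let $|t|\le w/2$ and $z=1+2y^2/w^2$. Replacing $t$ by $t+\mathrm iy$ in (2) does not increase the modulus of any cosh factor. It multiplies that of each sinh factor in a numerator by at most $z$. The number of these sinh factors for route $\omega$ is the value that $n_i(t)$ takes when $\omega$ is the lineage. Therefore $|g(t+\mathrm iy)|\le\mathbb E(z^{n_i(t)}\mid\mathcal F)$, and
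$$\mathbb E|g(t+\mathrm iy)|\le\exp(2\Lambda y^2/w^2),\qquad|t|\le w/2. \tag{3}$$

Take $r=8Mh$. Then $(2M+1)h+r\le11Mh<w/2$ and $2\Lambda r^2/w^2\le2M/9$. Cauchy's formula on a circle of radius $r$, together with (3), gives
$$\mathbb E|g^{(2l)}(t)|\le(2l)!\,r^{-2l}e^{2M/9},\qquad|t|\le(2M+1)h .$$

Now fix $j$ in (1) and put $l=j+1$. The operator $I-L$ is an average with weights $(\frac14,\frac12,\frac14)$. Hence $\{L^l(I-L)^{2M-j}g\}(0)$ equals $(-h^2/4)^l$ times a fixed average of $g^{(2l)}$ over $|t|\le(2M+1)h$. Since $(2l)!\le(l+\frac12)^{2l}\le(4M)^{2l}$, its expected modulus is at most
$$(2Mh/r)^{2l}e^{2M/9}\le16^{-M}e^{2M/9}.$$
The coefficients $(j/M-1)\binom{2M}{j}$ sum to at most $4^M$, and $e^{2/9}/4<1/3$. ∎

Inequality (3) is the key step. It bounds the roughness of the propensity score in the same way for all pedigrees, whatever their number of routes.

The next lemma shows that the contrast is bounded and retains the causal signal. Proofs not given in the text are in the Appendix.

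**Lemma 1.**

*(a) There are constants $q_k$ with $\sum_k|q_k|\le2$ such that $X_i=\sum_{|k|\le2M}q_k\,LZ_i(kh)$. In particular $|X_i|\le1$.*

*(b) If $H(t)$ is a fixed function of finitely many of the $U_m(t)$, then*
$$\mathbb E\big[H(0)\,\{L\,Q(L)H\}(0)\big]\ge\frac1{4\pi}\,\mathbb E\{H(0)-H(h)\}^2 .$$

So in a neutral population $X_i$ is positively correlated with $Z_i(0)$ whenever the label can change between neighbouring markers.

### 3.3 Hypothesis testing

Individuals who inherit the same ancestral meiosis are randomized together, as in a cluster-randomized trial. Let $\mathcal M_i$ be the set of meioses on the lineages of $i$ at the grid points, and let $K_i=\#\{j:\mathcal M_j\cap\mathcal M_i\ne\emptyset\}$. In a neutral population let $\mathcal G$ be generated by the pedigree and labels. Otherwise let $\mathcal G=\mathcal F$.

**Assumption 3.** For a known $\kappa\ge1$, $\ \sum_i\mathbb E(|X_i|K_i\mid\mathcal G)\le\kappa\sum_i\mathbb E(|X_i|\mid\mathcal G)$.

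Thus $\kappa$ bounds an average cluster size. One can take $\kappa=1$ if the individuals share no meioses since the founders. Part (b) below gives a value for any fixed pedigree.

**Lemma 2.**

*(a) Let $\mathcal A$ be $\mathcal F$ or $\mathcal G$. Suppose that $|V_i|\le|X_i|$, and that $V_i$ is a function of $\mathcal A$-measurable variables and of $Z_i$ on the grid. Then*
$$\operatorname{Var}\Big(\sum_iV_i\,\Big|\,\mathcal A\Big)\le2\sum_i\mathbb E(|X_i|K_i\mid\mathcal A).$$

*(b) In a fixed pedigree, let $\kappa_0$ be the maximum over routes $\omega$ of the expected number of sampled lineages at a single locus that share a meiosis with $\omega$. Then Assumption 3 holds with $\kappa=(4M+3)^2\kappa_0$.*

From now on take $M=\lceil\log N\rceil$. For $0<\alpha<1$ let $\tau=8\sqrt\kappa/\alpha$. We reject $H_0$ when
$$|S|>\tau\sqrt W,\qquad\text{where}\quad S=\sum_iR_iX_i,\quad W=\sum_i|X_i| . \tag{4}$$

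To study power we consider alternatives of the form
$$R_i=C_i+\Delta Z_i(0)+e_i,\qquad0<|\Delta|\le1. \tag{5}$$
Here $C_i\in[-1,1]$ is any $\mathcal F$-measurable variable. Given $\mathcal G$ and the meioses, the $e_i$ are uncorrelated, with mean zero and variance at most one. For example, suppose the true effect is $\beta$, $D_i-\gamma Z_i(0)$ is $\mathcal F$-measurable, and $\chi$ is the identity on the relevant range. Then (5) holds with $\Delta=(\beta-\beta_0)\gamma$ and $e_i=0$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) Under $H_0$, the test (4) rejects with probability at most $\alpha$.*

*(b) Suppose that the population is neutral and (5) holds. Let $J=\sum_i\mathbb P\{Z_i(0)\ne Z_i(h)\mid\mathcal G\}$. Then*
$$\mathbb P(\text{no rejection}\mid\mathcal G)\le\frac{170}{\alpha|\Delta|}\sqrt{\frac\kappa J}.$$

*Proof.* (a) Let $\mu=\mathbb E(S\mid\mathcal F)$ and $B=\mathbb E(W\mid\mathcal G)$. The $R_i$ are $\mathcal F$-measurable, so Theorem 1 gives $\mathbb E|\mu|\le N3^{-M}\le1$. Lemma 2(a) and Assumption 3 give
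$$\mathbb E\{(S-\mu)^2\mid\mathcal G\}\le2\kappa B,\qquad\operatorname{Var}(W\mid\mathcal G)\le2\kappa B .$$

Since $|S|\le W$, rejection implies $W>\tau^2$. If $B\le\alpha\tau^2/2$, this has conditional probability at most $\alpha/2$.

Suppose instead that $B>\alpha\tau^2/2$. Rejection implies that $W<B/2$, or $|S-\mu|>\tau\sqrt{B/8}$, or $|\mu|>\tau\sqrt{B/8}$. Its conditional probability is therefore at most
$$\frac{8\kappa}B+\frac{16\kappa}{\tau^2}+\frac{\mathbb E(|\mu|\mid\mathcal G)}{\tau\sqrt{B/8}}\le\frac\alpha2+\frac\alpha{16}\,\mathbb E(|\mu|\mid\mathcal G).$$
Taking expectations, the size is at most $9\alpha/16$.

(b) We condition on $\mathcal G$ throughout. Theorem 1 still applies, because $\Lambda\ge2Tw$. We may assume $J\ge1$.

Each $Z_i(t)$ is a fixed function of the $U_m(t)$ and hence stationary. Lemma 1(a) gives $\mathbb EW\le J$. Lemma 1(b) shows that $V=\sum_iZ_i(0)X_i$ has $\mathbb EV\ge J/(4\pi)$. If the test does not reject, then
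$$\frac{|\Delta|J}{4\pi}\le\Big|\sum_iC_iX_i\Big|+|V-\mathbb EV|+\Big|\sum_ie_iX_i\Big|+\tau\sqrt W .$$
By Theorem 1 and Lemma 2(a), the four terms have expectations at most $1+\sqrt{2\kappa J}$, $\sqrt{2\kappa J}$, $\sqrt J$ and $\tau\sqrt J$. Their sum is at most $13\sqrt{\kappa J}/\alpha$. Markov's inequality completes the proof. ∎

The test therefore detects effects of order $(J/\kappa)^{-1/2}$, and we call $J/\kappa$ its *effective sample size*. Part (a) also holds if both haplotypes of each person are entered with the same $R_i$.

## 4 Power

### 4.1 A benchmark population

In the *benchmark population*, the sampled haplotypes descend from disjoint complete binary trees of depth $T$, and the founder labels are independent fair coins. This describes $T$ generations of random mating in an infinite population, and $\kappa=1$.

Under the alternative $P_\Delta$, where $0<|\Delta|\le1/2$, we have $D_i=Z_i(0)$. Given the labels and meioses, the $Y_i\in\{-1,1\}$ are independent with mean $\Delta D_i$. We test $\beta_0=0$ with $R_i=Y_i$.

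The lineages at $0$ and $h$ coincide with probability $\rho^T$, where $\rho=(1+e^{-2h})/2$. So $J$ is a sum of $N$ independent variables in $[0,1]$, each with mean
$$p=(1-\rho^T)/2\asymp\min(1,Th).$$
Chebyshev's inequality gives $\mathbb P(J<Np/2)\le4/(Np)$. Theorem 2(b) now yields the following.

**Corollary 1.** *Under $P_\Delta$, the test (4) has power at least $1-250/(\alpha|\Delta|\sqrt{Np})$. With $\Lambda=2Tw$,*
$$Np\asymp N\min(1,\,Tw/\log N).$$
*With the always valid choice $\Lambda=2T$, and $T\ge\log N$, we have $Np\asymp N\min\{1,\,w\sqrt{T/\log N}\}$.*

With the first choice of $\Lambda$, once $Tw\ge\log N$ the test detects effects of order $N^{-1/2}$, as conventional MR does.

Our lower bounds compare $P_\Delta$ with a null model in which a confounder imitates the instrument.

**Lemma 3.** *Let $O_i$ and $c_i$ be fixed functions of the labels and meioses in tree $i$, where $O_i$ includes $Z_i(0)$ and $|\Delta c_i|\le1$. Consider a test based on $(O_i,D_i,Y_i)_{i\le N}$. Suppose it has level $\alpha$ when the $Y_i=Y_i(0)\in\{-1,1\}$ are conditionally independent with mean $\Delta c_i$. Then its power under $P_\Delta$ is at most*
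$$\alpha+|\Delta|\sqrt N\,\big\|\mathbb E\{c_1-Z_1(0)\mid O_1\}\big\|_2 .$$

*Proof.* The law of $O_1$ is the same in both models. Given $O_1$, the means of $Y_1$ are $m_0=\Delta\mathbb E(c_1\mid O_1)$ and $m_1=\Delta Z_1(0)$. The Kullback–Leibler divergence per individual is at most
$$\mathbb E\frac{(m_0-m_1)^2}{1-m_1^2}\le\frac43\,\mathbb E(m_0-m_1)^2 .$$
Sum over individuals and apply Pinsker's inequality. ∎

### 4.2 The contribution of each generation

For $1\le g\le T$, let $\mathcal F_g$ be generated by $\mathcal F$ and by $U_m(0)$ for all meioses more than $g$ generations back. An analyst who trusts only the last $g$ generations of randomization must allow $Y_i(0)$ to be $\mathcal F_g$-measurable. The trio design has $g=1$, and Assumption 1 has $g=T$.

Call a test *parent-free* if it uses only $D_i$, $Y_i$ and $(Z_i(t))_{|t|\le w}$.

**Theorem 3.** *Consider the benchmark population.*

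*(a) For every $g$,*
$$v_g:=\mathbb E\operatorname{Var}\{Z_i(0)\mid\mathcal F_g\}=\tfrac14\big\{1-(1-\tfrac12\tanh2w)^g\big\}.$$
*A test that has level $\alpha$ for all $\mathcal F_g$-measurable $Y_i(0)$ has power at most $\alpha+|\Delta|\sqrt{Nv_g}$ under $P_\Delta$, even if it observes all labels and meioses.*

*(b) Let $N$ be large, $|\Delta|\le N^{-1/4}$ and $2Tw=1/\log N$, with $T$ sufficiently large given $N$. A parent-free test that has level $\alpha$ under Assumption 1 has power at most*
$$\alpha+C|\Delta|\sqrt{NTw\,\frac{\log\log N}{\log N}}$$
*under $P_\Delta$, where $C$ is an absolute constant.*

*Proof of (a).* The conditional mean of $U_m(0)$ given $U_m(\pm w)$ is zero if the two ends differ. It is $\pm1/\cosh2w$ if they agree, which has probability $e^{-2w}\cosh2w$. Its second moment is therefore $1-\tanh2w$. So two conditionally independent draws of $U_m(0)$ agree with probability $1-\frac12\tanh2w$.

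Draw two copies $Z,Z'$ of $Z_i(0)$ independently given $\mathcal F_g$. Their lineages coincide with probability $(1-\frac12\tanh2w)^g$. Otherwise they reach different founders, whose labels differ with probability $1/2$. The formula follows from $v_g=\frac12\mathbb E(Z-Z')^2$. For the power bound, apply Lemma 3 with $c_i=\mathbb E\{Z_i(0)\mid\mathcal F_g\}$. ∎

Since $v_1\asymp w$ and $v_T\asymp\min(1,Tw)$, Corollary 1 with $\Lambda=2Tw$ is optimal up to a factor $\log N$. Part (b) shows that nearly all of this factor can be a real cost of not observing the ancestors.

A conventional analysis treats the whole variance $1/4$ as randomized. The formula for $v_g$, whose proof works for all $w>0$, shows where this variance comes from. With no conditioning on flanking regions ($w=\infty$), the last meiosis supplies half of it. For a 500 kilobase window at one centimorgan per megabase ($w=0.0025$), the last meiosis supplies 0.25%, and it takes about 280 generations to supply half.

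## 5 Dynastic effects and natural selection at the instrument

### 5.1 Without relatives

If the exposure affects mating, fertility or the upbringing of children, then Assumption 1 fails. Suppose that the $N$ *last meioses*, which produce the sampled haplotypes, are fixed in advance and that none lies on a route of another individual. Let $\mathcal F^\circ$ be generated by $\mathcal F$ and by $U_m(0)$ for all other meioses.

**Assumption 4.** The pedigree, the labels and $Y_1(0),\dots,Y_N(0)$ are $\mathcal F^\circ$-measurable.

This allows arbitrary dynastic effects, assortative mating and selection at the instrument in every ancestor, interacting in any way with linked pleiotropy. The rest of the window is still taken to have no effect.

Let $y_k=e^{-kw/T}$ and $\lambda_k=y_k^T/\prod_{l\ne k}(y_k-y_l)$, with indices running from $0$ to $2T$. Define
$$\psi_i^-=\sum_k\lambda_kZ_i\Big(\frac{kw}{2T}-w\Big),\qquad\psi_i^+=\sum_k\lambda_kZ_i\Big(\frac{kw}{2T}\Big),\qquad X_i^\circ=Z_i(-w)\,\psi_i^-\,\psi_i^+ .$$
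We can write $Z_i(t)=F_i(\boldsymbol U(t))$, where
$$F_i(\boldsymbol u)=\sum_\omega a(\omega)\prod_{m\in\omega}\frac{1+\sigma_mu_m}2$$
is multilinear of degree at most $T$. Let $F_i^{\rm top}$ be its part of degree exactly $T$, and let $s_i$ be the sum of the squared coefficients of $F_i^{\rm top}$.

**Theorem 4.**

*(a) Under Assumption 4, $\mathbb E(X_i^\circ\mid\mathcal F^\circ)=0$. For integrable $D_i$ and $Y_i$, a constant causal effect is therefore identified as $\mathbb E(X_i^\circ Y_i)/\mathbb E(X_i^\circ D_i)$ whenever the denominator is nonzero.*

*(b) In a neutral population, $\mathbb E\{X_i^\circ Z_i(0)\mid\mathcal G\}=s_i^2$. There is a parent-free test that has level $\alpha$ under Assumption 4 whenever the individuals share no meioses, and has power at least $1-\alpha$ under $P_\Delta$ once $N\Delta^2\ge1024\,\alpha^{-1}(12/w)^{8T}$.*

*(c) Let $1\le k\le T$ and $|\Delta|\le3^{-k}$. A parent-free test that has level $\alpha$ under Assumption 4 in the benchmark population has power at most $\alpha+|\Delta|\sqrt{N(36kw)^k}$ under $P_\Delta$.*

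*Proof of (a).* Let $\eta=e^{-2w}$ and
$$A_m^-=\frac{U_m(-w)}{1+\eta U_m(-w)U_m(0)},\qquad A_m^+=\frac{U_m(0)}{1+\eta U_m(0)U_m(w)} .$$
Condition on $\mathcal F$ and all $U_m(0)$. The two halves of the window are then independent. For $0\le t\le w$ and $y=e^{-2t}$, the conditional mean of $U_m(t)$ is
$$\frac{y\,U_m(0)+\eta y^{-1}U_m(w)}{1+\eta U_m(0)U_m(w)} .$$
So the conditional mean of $Z_i(t)$ is a linear combination of $y^{-T},\dots,y^T$, in which $y^T$ has coefficient $F_i^{\rm top}(\boldsymbol A^+)$. By Lagrange interpolation, the weights $\lambda_k$ extract this coefficient. The same argument applies on the left half. Hence the conditional mean of $X_i^\circ$ is
$$Z_i(-w)\,F_i^{\rm top}(\boldsymbol A^-)\,F_i^{\rm top}(\boldsymbol A^+). \tag{6}$$

Every monomial of $F_i^{\rm top}$ contains all the meioses of a route, including the last meiosis $m$ of $i$. So (6) equals $A_m^-A_m^+$ times an $\mathcal F^\circ$-measurable variable. Given $\mathcal F^\circ$, the probability that $U_m(0)=u$ is proportional to $\{1+\eta uU_m(-w)\}\{1+\eta uU_m(w)\}$. This cancels both denominators. Thus $\mathbb E(A_m^-A_m^+\mid\mathcal F^\circ)$ is proportional to $\sum_{u=\pm1}u=0$. ∎

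*Proof of (b).* Condition on $\mathcal G$ and $\boldsymbol U(0)$. The conditional means of $A_m^-$, $A_m^-U_m(-w)$ and $A_m^+$ are $0$, $1$ and $U_m(0)$.

The product of a monomial of degree $T$ in $\boldsymbol A^-$ and a monomial of degree at most $T$ in $\boldsymbol U(-w)$ therefore has mean one if they involve the same meioses, and zero otherwise. So $Z_i(-w)F_i^{\rm top}(\boldsymbol A^-)$ has conditional mean $s_i$. The remaining factor of (6) is conditionally independent of it and has mean $F_i^{\rm top}(\boldsymbol U(0))$. Multiplying by $F_i(\boldsymbol U(0))$ and averaging over $\boldsymbol U(0)$ gives $s_i^2$.

In the benchmark population, $4^Ts_i$ is the number of heterozygotes among the $2^{T-1}$ founding individuals of tree $i$. Hence $\mathbb Es_i^2\ge4^{-T}/16$. Also $|y_k-y_l|\ge e^{-2w}|k-l|w/T$, so
$$\sum_k|\lambda_k|\le\Big(\frac{Te^{2w}}w\Big)^{2T}\frac{2^{2T}}{(2T)!}\le\Big(\frac8w\Big)^{2T}.$$
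Thus $|X_i^\circ|\le\Gamma:=(8/w)^{4T}$. Reject when $|\sum_iR_iX_i^\circ|>\Gamma\sqrt{N/\alpha}$. Under $H_0$ the terms are independent with mean zero given $\mathcal F^\circ$. Under $P_\Delta$ they are independent with mean $\Delta\mathbb Es_i^2$. Both claims follow from Chebyshev's inequality. ∎

The product $A_m^-A_m^+$ is an inverse-propensity contrast for the last meiosis, of the kind that Tudball et al. use as a covariate. Part (a) recovers a multiple of it, in conditional mean, from the offspring alone. This needs the exact depth, since $s_i=0$ if $T$ is overstated. Part (c) shows that an exponential cost is unavoidable, and its proof uses only additive dynastic effects.

### 5.2 With mothers

When mothers are observed, the last meiosis can remove dynastic effects while earlier meioses remove linked pleiotropy. Let $\bar Z_i$ be the label process of the untransmitted haplotype, obtained by reversing the sign of the last meiosis. Let $\bar X_i$ be its contrast (1), with $N$ replaced by $2N$ in the choice of $M$.

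**Proposition 1.** *Suppose that the population is neutral and Assumption 3 holds for the $2N$ haplotypes. Let $Y_i(0)=Y_i'+Y_i''$ with both terms in $[-1,1]$. Here $Y_i'$ is $\mathcal F$-measurable, and $Y_i''$ is any function of $\xi$ and of all meioses other than the last ones. Then the test that rejects when*
$$\Big|\sum_i(Y_i-\beta_0D_i)(X_i-\bar X_i)\Big|>2\tau\sqrt{W'},\qquad W'=\sum_i(|X_i|+|\bar X_i|),$$
*has level $\alpha$. Under $P_\Delta$, with $\kappa=2$, its power is at least $1-C/(\alpha|\Delta|\sqrt{Np})$ for an absolute constant $C$.*

*Proof.* Apply the proof of Theorem 2(a) to the $2N$ haplotypes with weights $\pm Y_i'$. The part of the sum due to $Y'$ exceeds $\tau\sqrt{W'}$ in modulus with probability at most $9\alpha/16$.

Reversing a last meiosis preserves the law of the meioses, $W'$ and all $Y_j''$, and changes the sign of one difference $X_i-\bar X_i$. Given everything except these signs, the part due to $Y''$ has second moment at most $2W'$. It exceeds $\tau\sqrt{W'}$ in modulus with probability at most $2/\tau^2\le\alpha/32$. This proves the level.

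Under $P_\Delta$, put $H=Z_i-\bar Z_i$. Then
$$\mathbb E\{H(0)-H(h)\}^2=1-e^{-2h}\rho^{T-1}\ge2p .$$
By the same symmetry and Lemma 1(b),
$$\mathbb E\{Z_i(0)(X_i-\bar X_i)\}=\tfrac12\,\mathbb E\{H(0)(X_i-\bar X_i)\}\ge p/(4\pi).$$
The summands are independent with variance at most $4p$, and $\mathbb EW'\le2Np$. Markov's inequality finishes the proof as in Theorem 2(b). ∎

So the ceiling $Nw$ for trios is the price of allowing the instrument to have shaped the pedigree, or its dynastic effect to interact with linked pleiotropy. Without these two possibilities, both biases can be removed at the sample size of Corollary 1.

## 6 Discussion

Within a narrow window, almost all the randomization behind population-based MR took place in unobserved ancestors. It can nevertheless support design-based inference, because its consequences are smooth along the chromosome in every pedigree. Population structure and linked pleiotropy can be removed at a logarithmic cost. Effects of the instrument on the ancestors are much more expensive to remove, and this is where family data are needed in practice.

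Several limitations remain. We assume Haldane's model with a known map, and founder labels observed without error. In practice labels are inferred by chromosome painting (Lawson et al., 2012), which is most reliable for recent founders. We have not analysed errors in the labels or the map. In a finite population, choosing older founders increases $J$ but also $\kappa$.

The critical value in (4) comes from second moments and is very conservative. Our results establish orders of magnitude, and we report no numerical performance. Finally, Theorem 3(b) covers only one regime of $Tw$, and the exponents $T$ and $8T$ in Theorem 4 do not match.

## Appendix: Technical proofs

### Lemma 1

*Proof.* (a) We have $Q(x)=\mathbb E(\zeta/M-1)_+$ with $\zeta\sim\mathrm{Bin}(2M,x)$. Hence, on $[0,1]$,
$$(2x-1)_+\le Q(x)\le x,\qquad0\le Q'(x)\le2 .$$
On the grid, $L$ has Fourier multiplier $x=\sin^2(\theta/2)$. So the $q_k$ are the Fourier coefficients of $\theta\mapsto Q(x)$.

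Write $\langle\cdot\rangle$ for the average over $\theta\in[-\pi,\pi]$. Then $q_0=\langle Q\rangle$ lies between $\langle(-\cos\theta)_+\rangle=1/\pi$ and $\langle x\rangle=1/2$. Since $|dQ/d\theta|\le|\sin\theta|$, Parseval's identity gives $\sum k^2q_k^2\le1/2$. By the Cauchy–Schwarz inequality, $\sum|q_k|\le1/2+\pi/\sqrt6<2$. Finally, $|LZ_i|\le1/2$.

(b) Expand $H(t)=\sum_A\hat H_A\prod_{m\in A}U_m(t)$. Then $\mathbb E\{H(0)H(kh)\}=\sum_A\hat H_A^2\,\varrho_A^{|k|}$, where $\varrho_A=e^{-2|A|h}$. The term $A=\emptyset$ is annihilated by $L$. The other terms have total spectral density
$$f(x)=\sum_{A\ne\emptyset}\hat H_A^2\,\frac{1-\varrho_A^2}{(1-\varrho_A)^2+4\varrho_Ax},$$
and the left side of the claim is $\langle xfQ\rangle$. Both $xf(x)$ and $Q(x)$ are nondecreasing in $x$. Chebyshev's association inequality gives $\langle xfQ\rangle\ge\langle Q\rangle\langle xf\rangle\ge\langle xf\rangle/\pi$. Lastly,
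$$\langle xf\rangle=\mathbb E\{H(0)\,LH(0)\}=\tfrac14\,\mathbb E\{H(0)-H(h)\}^2 .\qquad∎$$

### Lemma 2

*Proof.* We use a resampling argument familiar from the study of decision trees (O'Donnell et al., 2005). Condition on $\mathcal A$, so that the pedigree is fixed and the meioses are independent. Fix $i$, and form $\boldsymbol U'$ from $\boldsymbol U$ by replacing the processes in $\mathcal M_i$ with independent copies.

For any set $A$, the event $\{\mathcal M_i=A\}$ depends only on $(U_m)_{m\in A}$. On that event, so do the lineages of $i$ on the grid. Therefore $\boldsymbol U'$ has the law of $\boldsymbol U$ and is independent of these lineages.

(a) If $\mathcal M_j\cap\mathcal M_i=\emptyset$, then $V_j(\boldsymbol U')=V_j(\boldsymbol U)$. Since $|V_j|\le1$,
$$\operatorname{Cov}(V_i,V_j)=\mathbb E\big[V_i\{V_j(\boldsymbol U)-V_j(\boldsymbol U')\}\big]\le2\,\mathbb E\big[|X_i|\,I\{\mathcal M_j\cap\mathcal M_i\ne\emptyset\}\big].$$
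Sum over $i$ and $j$.

(b) Take $\mathcal A=\mathcal G$. A lineage meets $\mathcal M_i$ under $\boldsymbol U$ if and only if it does so under $\boldsymbol U'$, because the two versions agree until the first meeting. The set $\mathcal M_i$ is a union of at most $4M+3$ routes, and there are $4M+3$ grid points. So the expectation of $K_i$ given the lineages of $i$ is at most $(4M+3)^2\kappa_0$. These lineages determine $X_i$. ∎

### Theorem 3(b)

*Proof.* Put $\varepsilon=2Tw=1/\log N$. Rescale the window to $[0,1]$, so that the instrument is at $1/2$. Let $O$ be the label path of one individual. We fix $N$ and let $T\to\infty$.

*The law of $O$.* In each generation, the crossovers that change the lineage form an independent Poisson process of rate $\varepsilon/T$. With probability tending to one, no generation contributes two of them. The resulting segments then come from distinct founders. So $O$ converges in total variation to the stationary two-state chain with switching rate $\varepsilon/2$. For this chain:

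- each constant path has probability $\mu_0=e^{-\varepsilon/2}/2$;
- paths with a given initial label and one switch have constant density $\mu_1=\varepsilon e^{-\varepsilon/2}/4$ in the switch position;
- all other paths together have probability at most $\varepsilon^2$.

*Events determined outside the window.* Call a meiosis recombinant if $U_m(-w)\ne U_m(w)$. For $b\in\{0,1\}$ and $k\ge0$, let $E_{b,k}\in\mathcal F$ be the event that both of the following hold.

- The lineage at $-w$ contains exactly $k$ recombinant meioses and reaches label $b$.
- At each of these meioses, the lineage of the other parental haplotype contains no recombinant meiosis and reaches label $1-b$.

These events are disjoint, and
$$\liminf_{T\to\infty}\mathbb P(E_{b,k})\ge\frac{\varepsilon^ke^{-(k+1)\varepsilon}}{k!\,2^{k+1}} .$$
Given $E_{b,k}$, the probability that any of the at most $(k+1)T$ meioses involved has more than one crossover in the window is $O\{(k+1)Tw^2\}$, which tends to zero. Otherwise the $k$ crossovers are independent and uniform. For $k\ge1$, the path starts at $b$ and switches once, at the smallest of them, whose density is $k(1-x)^{k-1}$. For $k=0$ the path is constant.

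*The confounder.* Let $n=\lfloor\log N/(10\log\log N)\rfloor$. Let $P$ be the $L^2[0,1]$ projection of $I\{x>1/2\}$ on polynomials of degree less than $n$. The $k$th orthonormal Legendre coefficient of this step function is $O(1/k)$. So the squared error of $P$ is at most $C/n$. Its coefficients in powers of $1-x$ are at most $C^n$ in modulus, as are those of the Legendre polynomials of degree less than $n$. Write
$$P(x)=\sum_{k=1}^np_{1,k}\,k(1-x)^{k-1},\qquad1-P(x)=\sum_{k=1}^np_{0,k}\,k(1-x)^{k-1},$$
and set
$$c=\mu_0\frac{I(E_{1,0})}{\mathbb P(E_{1,0})}+\mu_1\sum_{b=0}^1\sum_{k=1}^np_{b,k}\frac{I(E_{b,k})}{\mathbb P(E_{b,k})} .$$
This variable is $\mathcal F$-measurable. For large $N$ and $T$ it satisfies $|c|\le(Cn/\varepsilon)^n\le N^{1/4}$, so $|\Delta c|\le1$.

The signed measure $\mathbb E(c\,;O\in\cdot)$ converges in total variation. In the limit, $\mathbb E(c\mid O)$ equals the label on constant paths. On paths with one switch at $x$, it equals $P(x)$ if the initial label is 1 and $1-P(x)$ if it is 0. The instrument on these paths is $I\{x>1/2\}$ and $1-I\{x>1/2\}$ respectively. On all other paths the limit is zero. Since $c$ is bounded uniformly in $T$,
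$$\limsup_{T\to\infty}\big\|\mathbb E\{c-Z_1(0)\mid O\}\big\|_2^2\le C\varepsilon/n+\varepsilon^2\le(C+1)\varepsilon/n .$$
Lemma 3 completes the proof. ∎

### Theorem 4(c)

*Proof.* Work in one tree, and let $O$ be the label path on the window. Number the levels of meioses backwards, with the last meiosis at level 1. Let $G_g$ be the sum, over the $2^g$ haplotypes reached after $g$ meioses, of the allele at the instrument minus $1/2$. Put
$$\Phi=\sum_{g=0}^k(-1)^g\binom kgG_g,\qquad c=Z_1(0)-\Phi .$$
Since $G_0=Z_1(0)-1/2$, the variable $c$ is an affine function of the ancestors' alleles and is $\mathcal F^\circ$-measurable. Both $|c|$ and $|\Phi|$ are at most $3^k$. By Lemma 3, it suffices to prove
$$\mathbb E\big|\mathbb E(\Phi\mid O)\big|\le(12kw)^k. \tag{7}$$

*Switching levels off.* For $A\subseteq[k]=\{1,\dots,k\}$, let $O^A$ be the path obtained by replacing $U_m(t)$ with $U_m(0)$ at all levels in $[k]\setminus A$. This changes no $G_g$. Define the signed measure $\Psi(A,g)=\mathbb E(G_g\,;O^A\in\cdot)$.

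Condition on $U_m(0)$ at the replaced levels. Each such meiosis copies one parental haplotype, and the subtree of the other can be discarded. Discarded terms of $G_g$ have mean zero and are independent of $O^A$. What remains is a complete tree with $|A|$ levels, descending from independent haplotypes of depth $T-k$. Hence $\Psi(A,g)$ depends only on the numbers $a$ and $b$ of elements of $A$ that are at most $g$ and greater than $g$.

The same is then true of
$$\Theta(A,g)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Psi(A',g),$$
which we write as $\Theta_{a,b}$. Möbius inversion gives
$$\Psi([k],g)=\sum_{a+b\le k}\binom ga\binom{k-g}b\Theta_{a,b}.$$
If $a+b<k$, the coefficient is a polynomial in $g$ of degree less than $k$, which a $k$th difference annihilates. If $a+b=k$, the coefficient is $I\{g=a\}$. Therefore
$$\mathbb E(\Phi\,;O\in\cdot)=\sum_{g=0}^k(-1)^g\binom kg\,\mathbb E\Big\{G_g\sum_{A\subseteq[k]}(-1)^{k-|A|}\,I(O^A\in\cdot)\Big\}. \tag{8}$$

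*Bounding the remainder.* Explore the first $k$ levels backwards. At a meiosis with no crossover in the window, follow the transmitted haplotype. At any other meiosis, follow both. If no explored meiosis at some level has a crossover, then $O^A$ does not depend on whether that level is in $A$, and the inner sum in (8) vanishes.

So the inner sum is nonzero only if the exploration branches at least $k$ times. Each explored meiosis branches independently with probability $1-e^{-2w}$. The exploration is thus dominated by a unit-rate Yule process run for time $2kw$. That process splits at least $k$ times with probability $(1-e^{-2kw})^k\le(2kw)^k$.

The total variation norm of (8), which is the left side of (7), is therefore at most
$$\sum_{g=0}^k\binom kg2^g\,2^k(2kw)^k=(12kw)^k .\qquad∎$$
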